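# Tight bounds for online allocation in the side-effects model of colocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the side-effects model of Pascual and Rzadca, each task has a size and one of $T$ types. A matrix of coefficients states how much the load of one type slows down another type on the same machine. For constant $T$ and constant coefficients, minimizing the maximum cost on $m$ machines admits a PTAS. We determine what can be guaranteed when tasks arrive online and cannot be moved.

Suppose that the matrix is known in advance, has unit diagonal and entries at most $A\ge1$, and that computation is unrestricted. For the worst such matrix, the optimal competitive ratio is $\Theta(\min\{T,\sqrt{AT}\})$ if $m\ge T$, and $\Theta(\sqrt{AT}+AT/m)$ if $2\le m<T$. It is $(1+o(1))\sqrt{AT}$ if $m/T\to\infty$ and $A=o(T/\log^2T)$. The lower bounds are unconditional and hold for randomized algorithms. The matching algorithms are deterministic.

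We also prove a lower bound for each individual matrix. For $m\ge50T^3$, it is tight up to a factor $O(\log T)$.

## 1 Introduction

Tasks that share a machine in a data center slow each other down, by an amount that depends on what they do. Pascual and Rzadca [9, 10] model this by giving every task a type and every pair of types a coefficient. In [10] they minimize the cost of the worst-off task, a problem they call MSE. They give a PTAS for constant $T$ and constant coefficients, and a $\frac{2Tm}{m-T}$-approximate list algorithm, FillGreedy.

Both algorithms need to know the workload before they place a task. The conclusion of [10] suggests that online variants can be handled much as in classic scheduling. There, the loss is small: Graham's list scheduling is 2-competitive [5].

With types, the loss is polynomial in $T$. The reason is that the cost of a task is governed by the loads around it, however small the task itself is. Once a type appears on a machine, it restricts that machine for good. An offline algorithm can gather all the old, negligible tasks on one machine. An online algorithm had to spread them while they were still significant.

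Our contribution is as follows. (1) For every matrix, we bound the competitive ratio from below by a geometric parameter of the matrix, and we construct matrices for which this parameter is large (Section 3). (2) We match the resulting worst-case bounds up to constant factors, for all $T,m\ge2$ and $A\ge1$ (Section 4.1). Thus the linear dependence on $T$ of FillGreedy cannot be improved online when coefficients may be as large as $T$. For bounded coefficients and $m\ge T$, it can be improved to $\sqrt T$ and no further. (3) We find the leading constant when $m/T\to\infty$ and $A=o(T/\log^2T)$ (Section 4.2). In this range, compatible types ($A=1$) have ratio $(1+o(1))\sqrt T$. (4) For $m\ge50T^3$, we show that the geometric parameter determines the ratio of every matrix up to $O(\log T)$ (Section 4.3). (5) For divisible loads and equal coefficients, we locate the point at which sharing machines stops paying off (Section 5).

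## 2 Online Colocation: A Model

There are $m\ge2$ identical machines and a set $\mathcal T$ of $T\ge2$ types. Task $j$ has a positive integer size $p_j$ and a type $t_j$. The coefficients $\alpha_{t,s}$ are rational, not necessarily symmetric, and satisfy $0\le\alpha_{t,s}\le A$ and $\alpha_{t,t}=1$, for a rational $A\ge1$. If a machine carries load $x_t$ of each type $t$, then a task of type $s$ on it has cost $\sum_t\alpha_{t,s}x_t$. The cost of the machine is
$$c(x)=\max_{s:\,x_s>0}\ \sum_t\alpha_{t,s}x_t,\qquad c(0)=0 .$$
The function $c$ is monotone and positively homogeneous. The cost of an allocation is the largest cost of a machine, and $OPT$ is the least cost of an allocation. Note that $p_{\max}\le OPT$.

An online algorithm knows $m$ and the matrix $\alpha$. It must place each task on arrival, irrevocably. It is *$\rho$-competitive* if its expected cost is at most $\rho\cdot OPT$ on every input fixed in advance. We denote by $\rho(T,m,A)$ the best competitive ratio for the worst matrix. Our bounds on this quantity hold whether or not randomization is allowed.

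We also use two variants. With *divisible loads*, both the algorithm and the optimum may split tasks, and any positive piece counts as a task. With *departures*, tasks may leave at times unknown to the algorithm. We then compare the peak cost with the largest value, over time, of the optimum for the tasks present.

The *support* of a machine is the set of types on it. For $S\subseteq\mathcal T$, let
$$K_S=\Big\{x\ge0:\ x_t=0\text{ for }t\notin S,\quad \sum_t\alpha_{t,s}x_t\le1\text{ for }s\in S\Big\}.$$
This polytope describes what a machine can carry at cost 1 once all the types of $S$ are present. The union $K=\bigcup_SK_S$ equals $\{x\ge0:c(x)\le1\}$, and we call its elements *patterns*. It lies in $[0,1]^T$ and contains the unit vectors. The sets $K_S$, and their Minkowski sums, are closed under decreasing coordinates within $\mathbb R^T_{\ge0}$.

Let $V$ be the set of all vertices of the polytopes $K_S$. Each $K_S$ is given by $2|S|$ inequalities in dimension $|S|$, so $|V|\le2^T4^T=8^T$.

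For $W\ge0$, let $\|W\|$ be the least $\lambda$ such that $W\in\lambda\operatorname{conv}K$. For all $u\ge0$,
$$W_t\le\|W\|,\qquad \|\mathbf 1\|\le T,\qquad \langle u,W\rangle\le\|W\|\max_{x\in K}\langle u,x\rangle .$$
If $W$ is the vector of total loads of an instance, then $\|W\|\le m\cdot OPT$. Indeed, in an optimal allocation each machine carries $OPT$ times a pattern.

Finally, let $\sigma(\alpha)$ be the least $r$ for which some probability distribution $\pi$ on the subsets of $\mathcal T$ satisfies
$$K\subseteq r\sum_S\pi_SK_S. \tag{1}$$
Informally, $\sigma(\alpha)$ is the price of choosing the supports of the machines before seeing the loads. We have $\sigma(\alpha)\ge1$ because of the unit vectors. The uniform distribution on singletons gives $\sigma(\alpha)\le T$.

## 3 Lower Bounds for Online Algorithms

We first show that every online algorithm pays this price. Supports can only grow, so the adversary can wait until they stop changing.

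**Proposition 1.** *For every matrix $\alpha$, every randomized online algorithm has competitive ratio at least $(1-1/m)\,\sigma(\alpha)$. This holds also for unit tasks, and for divisible loads.*

*Proof.* Consider a $\rho$-competitive algorithm. Fix $N>mT$ and let $\delta=mT/N$. The input consists of $N$ rounds. Each round has one phase for every nonzero $x\in V$.

In the phase of $x$, choose a positive integer $H$ such that $Hx$ is integral and $H$ is at least $A$ times the total size released so far. For each $t$ with $x_t>0$, release $m-1$ tasks of type $t$ and size $Hx_t$. After this phase $OPT\le H$: put the load $Hx$ on each of $m-1$ machines, and all the earlier tasks on the last machine.

In any run, the supports gain at most $mT$ elements in total. Hence there is a round for which the event $E$ that no support changes during the round has probability at least $1-\delta$. Let $S_i$ be the support of machine $i$ at the start of this round, and set
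$$\pi_S=\frac1m\sum_i\Pr[S_i=S\mid E].$$

Consider the phase of $x$ in this round. Let $C$ be the cost of the algorithm at its end. The input could stop there, so $\mathbb E[C\mid E]\le\rho H/(1-\delta)$.

On $E$, machine $i$ has support $S_i$ and cost at most $C$. The load it received during the phase therefore lies in $C\cdot K_{S_i}$. Summing over the machines gives
$$\frac{(m-1)H}{C}\,x\in\sum_iK_{S_i}.$$
Take the expectation conditional on $E$. As every $K_S$ is convex,
$$(m-1)H\;\mathbb E[1/C\mid E]\;x\in m\sum_S\pi_SK_S .$$
By Jensen's inequality, $\mathbb E[1/C\mid E]\ge(1-\delta)/(\rho H)$. Thus $x\in r\sum_S\pi_SK_S$, where $r=\frac{\rho m}{(m-1)(1-\delta)}$.

The distribution $\pi$ is the same for all $x\in V$, so (1) follows by convexity. Hence $\sigma(\alpha)\le r$, and we let $N\to\infty$.

The argument uses only the loads on the machines. It is unchanged if tasks may be split, or are replaced by unit tasks. ∎

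The input above does not depend on the choices of the algorithm. The algorithm may even know all of it, except for the point at which it stops.

We now construct the hard matrices. For positive integers $k,b$ with $kb\le T$, form $k$ *classes* of $b$ types each. Any remaining types form one more class. In the symmetric matrix $\alpha^{k,b}$, distinct types have coefficient $0$ if they are in the same class, and $A$ otherwise.

**Proposition 2.** *We have $\sigma(\alpha^{k,b})\ge\min\{k,Ab\}$. Consequently,*
$$\rho(T,m,A)\ge\tfrac14\min\{T,\sqrt{AT}\}\qquad\text{and}\qquad \rho(T,m,A)\ge(1-1/m)(\sqrt{AT}-A).$$

*Proof.* Suppose that (1) holds. For $1\le j\le k$, let $\pi_j$ be the probability that $S$ is a nonempty subset of class $j$. Let $\pi_0$ be the probability that $S$ meets at least two classes.

A vector of $K_S$ has total load in class $j$ at most $b$ in the first case, and at most $1/A$ in the second. In all other cases this load is $0$. The indicator vector of class $j$ is a pattern, so
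$$b\le r(b\pi_j+\pi_0/A).$$
Summing over $j$ and dividing by $kb$, we get
$$1\le r\Big(\frac{\pi_1+\dots+\pi_k}{k}+\frac{\pi_0}{Ab}\Big)\le\frac r{\min\{k,Ab\}} .$$

If $A>T$, take $b=1$ and $k=T$; the second claimed bound is then trivial. Otherwise take $b=\lfloor\sqrt{T/A}\rfloor$ and $k=\lfloor T/b\rfloor\ge\lfloor\sqrt{AT}\rfloor$. Both $k$ and $Ab$ are then at least $\max\{\frac12\sqrt{AT},\sqrt{AT}-A\}$. Proposition 1 completes the proof. ∎

When there are fewer machines than types, two phases give a second bound.

**Proposition 3.** *If $m<T$, then $\rho(T,m,A)\ge AT/(12m)$, even for unit tasks.*

*Proof.* Take $\alpha^{m+1,b}$ with $b=\lfloor T/(m+1)\rfloor\ge T/(3m)$.

First release one unit task of each type in classes $1,\dots,m$, so that $OPT=1$. Suppose that the algorithm leaves a machine empty. Then some machine has load greater than $b$, and so holds at least two classes. The least loaded class on it sees a load of at least $b/2$ from the other classes. The cost is therefore at least $Ab/2$.

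Next let $H=\lceil Amb\rceil$, and release $(m-1)H$ unit tasks of each type in class $m+1$. As in Proposition 1, $OPT\le H$. Some machine receives a new load of at least $b(m-1)H/m\ge bH/2$. If no machine was empty, an old task on that machine has cost at least $AbH/2$.

One of the two cases has probability at least $1/2$. Stopping after the corresponding phase gives ratio at least $Ab/4$. ∎

The loads in Proposition 1 grow exponentially. If tasks may depart, this is not needed against deterministic algorithms.

**Proposition 4.** *With departures, every deterministic algorithm has ratio at least $(1-1/m)\min\{k,Ab\}$ for $\alpha^{k,b}$, already on inputs with $O(Am^3T^3)$ unit tasks.*

*Proof.* Fix $H=\lceil AmT\rceil$ and run $mT+1$ rounds of $k$ phases. Phase $j$ releases $(m-1)H$ unit tasks of each type in class $j$. After each phase, all tasks depart except one task of each type present on each machine.

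At most $mT$ old tasks remain, so the optimum never exceeds $H$. Supports never shrink, so in some round none of them changes. For this round, the proof of Proposition 1 applies with $\delta=0$. It gives a distribution $\pi$ such that the indicator vectors of all $k$ classes lie in $\frac{\rho m}{m-1}\sum_S\pi_SK_S$. The proof of Proposition 2 uses only these $k$ inclusions. ∎

## 4 Matching Algorithms

### 4.1 A greedy list-scheduling algorithm

PatternGreedy has an integer parameter $q$ with $1\le q\le\min\{T,m/2\}$. Like FillGreedy, it reserves machines for groups of types. Its groups are patterns, and they may overlap.

Before the first task arrives, set $z=0\in\mathbb R^T$, and let $U$ always denote $\{t:z_t<1\}$. As long as possible, select a pattern $x$ such that

- $x$ is supported in $U$,
- every nonzero entry of $x$ is at least $1/q$, and
- $\sum_tx_t\ge2T/q$,

and add $x$ to $z$. Such a pattern can be found by solving one linear program for each possible support.

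Each selected pattern gets $h=\lfloor m/(2q)\rfloor$ machines. We write $x^i$ for the pattern of machine $i$. All other machines form the *common pool*.

A task whose type is in the final set $U$ goes to the least loaded machine of the common pool. A task of any other type $t$ goes to a machine $i$ with $x^i_t>0$ that minimizes $L_{i,t}/x^i_t$, where $L_{i,t}$ is its current load of type $t$.

**Proposition 5.** *PatternGreedy is $\max\{5q,7AT/q\}$-competitive. If $m\ge T$, giving each type its own $\lfloor m/T\rfloor$ machines and using list scheduling is $(2T+1)$-competitive. Both bounds hold with departures.*

*Proof.* Every $z_t$ stays below 2, so fewer than $q$ patterns are selected. The common pool thus has at least $m/2$ machines. Also, $h\ge m/(4q)$.

Let $W$ be the total load vector when a task arrives. If its type $t$ is not in $U$, then $\sum_ix^i_t=hz_t\ge h$. The chosen machine therefore has $L_{i,t}/x^i_t\le W_t/h\le4q\,OPT$. After the task is placed,
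$$L_{i,t}\le4q\,OPT\,x^i_t+p_{\max}\le5q\,OPT\,x^i_t,$$
because $x^i_t\ge1/q$. The load vector of machine $i$ is thus always at most $5q\,OPT\,x^i$, and its cost is at most $5q\,OPT$.

Now take any pattern $x$. Its entries in $U$ that are at least $1/q$ sum to less than $2T/q$, since the selection has stopped. Its other entries in $U$ sum to at most $T/q$. Hence $\sum_{t\in U}W_t\le(3T/q)\,m\,OPT$. A machine of the common pool has load at most $(6T/q)\,OPT+p_{\max}\le(7T/q)\,OPT$. Its cost is at most $A$ times its load.

With a separate group of machines for each type, every load is at most $W_t/\lfloor m/T\rfloor+p_{\max}\le(2T+1)\,OPT$.

All these bounds were proved at the moment of a placement, and departures only decrease loads. ∎

**Corollary 1.** *For all $T,m\ge2$ and $A\ge1$, we have $\varphi/24\le\rho(T,m,A)\le21\varphi$, where*
$$\varphi=\begin{cases}\min\{T,\sqrt{AT}\}&\text{if }m\ge T,\\[2pt] \sqrt{AT}+AT/m&\text{if }m<T.\end{cases}$$
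*For deterministic algorithms with departures the same bounds hold, and the lower bound needs only a number of unit tasks polynomial in $T$, $m$ and $A$.*

*Proof.* The lower bounds follow from Propositions 2, 3 and 4. When $m<T<A$, we use the fact that $AT/m\ge\sqrt{AT}$.

For the upper bound, use separate groups if $m\ge T$ and $A>T$. Otherwise let $M=\min\{m,T\}$ and $q=\min\{\lceil\sqrt{AT}\rceil,\lfloor M/2\rfloor\}$. Proposition 5 gives a ratio of at most $\max\{10\sqrt{AT},21AT/M\}$. This is at most $21\varphi$, since $A\le\sqrt{AT}$ when $A\le T$. ∎

### 4.2 The leading constant

To remove the constant factor, we choose the patterns by linear programming. The square root then comes from duality.

**Proposition 6.** *For every matrix $\alpha$ and every integer $g>T$, there are fractions $f_{i,t}\ge0$, with $\sum_{i=1}^gf_{i,t}=1$ for each $t$, such that for all $W\ge0$,*
$$\sum_t\alpha_{t,s}f_{i,t}W_t\le\frac{\sqrt{AT}}{g-T}\,\|W\|\qquad\text{whenever }f_{i,s}>0. \tag{2}$$

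*Proof.* Let $R=\sqrt{AT}$. Consider the following feasible program in nonnegative variables $u\in\mathbb R^T$, $\theta$ and $(\lambda_x)_{x\in V}$:
$$\min\ A\theta+\sum_x\lambda_x\quad\text{s.t.}\quad u+\sum_x\lambda_xx\ge\mathbf 1,\qquad\langle u,x\rangle\le\theta\ \ (x\in V).$$
Its dual, in nonnegative variables $y\in\mathbb R^T$ and $(\mu_x)_{x\in V}$, is
$$\max\ \sum_ty_t\quad\text{s.t.}\quad\langle y,x\rangle\le1\ \ (x\in V),\qquad y\le\sum_x\mu_xx,\qquad\sum_x\mu_x\le A .$$
Every dual solution satisfies
$$\langle y,y\rangle\le\sum_x\mu_x\langle y,x\rangle\le A .$$
By the Cauchy–Schwarz inequality, $\sum_ty_t\le R$. So the primal has a solution of value at most $R$. With $u$ and $\theta$ fixed, $\lambda$ is subject to only $T$ constraints besides nonnegativity. We may therefore assume that at most $T$ of its entries are positive.

Give $\lceil(g-T)A\theta/R\rceil$ machines to a common pool, and $\lceil(g-T)\lambda_x/R\rceil$ machines to a pool for each $x$. The total is less than $(g-T)+(T+1)$, so it is at most $g$.

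Type $t$ sends a fraction $u_t$ of its load to the common pool and a fraction $\lambda_xx_t$ to the pool of $x$. These fractions are scaled down so that they sum to 1, and each is spread evenly within its pool. If $\theta=0$, then $u=0$ and no common pool is needed.

In the common pool, $\langle u,W\rangle\le\theta\|W\|$. The left side of (2) is thus at most $A\theta\|W\|$ divided by the size of the pool.

In the pool of $x$, the condition $f_{i,s}>0$ implies $x_s>0$, and so $\sum_t\alpha_{t,s}x_t\le1$. As $W_t\le\|W\|$, the left side of (2) is at most $\lambda_x\|W\|$ divided by the size of the pool. In both cases (2) follows. ∎

For divisible loads, taking $g=m$ gives an algorithm that splits every task in proportions fixed in advance. For whole tasks, we round these proportions online. To keep the rounding error independent of $m$, we first divide the machines into $B$ equal *blocks*.

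A task has *scale* $\ell$ if its size is in $(2^{\ell-1},2^\ell]$. The *block rule* sends a task to the block with the least load of the same type and scale. Let $W_{t,\ell}$ be the total load of type $t$ and scale $\ell$, and let $W'_{t,\ell}$ be the part received by one block. Then
$$W'_{t,\ell}\le W_{t,\ell}/B+2^\ell,\qquad\text{and}\qquad\sum_{\ell\text{ occurring}}2^\ell<4p_{\max}. \tag{3}$$

**Proposition 7.** *Let $m>T$, $B=\max\{1,\lfloor m/T^2\rfloor\}$ and $g=\lfloor m/B\rfloor$. For every $0<\eta\le1$, there is a deterministic algorithm with competitive ratio at most*
$$(1+\eta)\,\frac{g+4T+1}{g-T}\,\sqrt{AT}+\frac{16A\ln T}{\eta}.$$

*Proof.* We have $\min\{m,T^2\}\le g<2T^2$. Use $B$ blocks of $g$ machines, the block rule, and in each block the fractions of Proposition 6.

By (3), the load vector of a block satisfies $W'\le W/B+4p_{\max}\mathbf 1$. Apply (2) to $W$ and to $\mathbf 1$, and use $m/B<g+1$. Whenever $f_{i,s}>0$, we obtain
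$$\sum_t\alpha_{t,s}f_{i,t}W'_t\le\frac{g+4T+1}{g-T}\sqrt{AT}\;OPT. \tag{4}$$

Fix a block and a scale $\ell$, and consider only their tasks. For each pair $(i,s)$ with $f_{i,s}>0$, let $X_{i,s}$ be the sum of $\alpha_{t_j,s}p_j$ over the tasks placed on machine $i$. Let $F_{i,s}$ be the sum of $\alpha_{t_j,s}p_jf_{i,t_j}$ over all the tasks. Define
$$\Phi=\sum_{(i,s)}\exp\Big(\frac{\eta X_{i,s}-(e^\eta-1)F_{i,s}}{A2^\ell}\Big).$$
A new task of type $t$ and size $p$ goes to a machine with $f_{i,t}>0$ that minimizes the resulting value of $\Phi$.

Compare this with choosing machine $i$ at random, with probability $f_{i,t}$. Put $v=\alpha_{t,s}p/(A2^\ell)\in[0,1]$. The term $(i,s)$ would be multiplied, in expectation, by
$$\big(1+f_{i,t}(e^{\eta v}-1)\big)\,e^{-(e^\eta-1)f_{i,t}v}\le1,$$
since $e^{\eta v}-1\le(e^\eta-1)v$. Thus $\Phi$ never exceeds its initial value, which is at most $gT\le T^4$. As $e^\eta-1\le\eta+\eta^2$, it follows that
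$$X_{i,s}\le(1+\eta)F_{i,s}+4A2^\ell\ln T/\eta .$$
A task of type $s$ on machine $i$ has $f_{i,s}>0$, and its cost is the sum of $X_{i,s}$ over the scales. The claim follows from (3) and (4). ∎

**Corollary 2.** *If $m/T\to\infty$ and $A=o(T/\log^2T)$, then $\rho(T,m,A)=(1+o(1))\sqrt{AT}$.*

*For divisible loads, if $m>T$ and both $\sqrt{AT}$ and $\sqrt{T/A}$ are integers, then the optimal ratio for the worst matrix lies between $\frac{m-1}m\sqrt{AT}$ and $\frac m{m-T}\sqrt{AT}$.*

*Proof.* For the first statement, take $\eta=(A\ln^2T/T)^{1/4}=o(1)$ in Proposition 7. The additive term becomes $16\eta\sqrt{AT}$, and $g/T\to\infty$. Proposition 2 gives the lower bound.

For the second, use Proposition 6 with $g=m$, and Propositions 1 and 2 with $k=\sqrt{AT}$ and $b=\sqrt{T/A}$. ∎

### 4.3 An algorithm for every matrix

We now show that Proposition 1 is nearly tight for every matrix, whatever the size of its coefficients. We write $\sigma=\sigma(\alpha)$. The first step replaces $\pi$ by a short list of supports.

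**Proposition 8.** *Let $g=50T^3$. There are sets $S_1,\dots,S_g\subseteq\mathcal T$, among which every singleton occurs, such that $K\subseteq\frac{4\sigma}g\sum_iK_{S_i}$.*

*Proof.* Let $\pi$ attain $\sigma$ in (1). Draw $g/2$ of the sets independently from $\pi$. The other half consists of $g/(2T)$ copies of each singleton.

For $x\in V$, fix a representation $x=\sigma\sum_S\pi_Sx^S$ with $x^S\in K_S$. Associate $x^{S_i}$ with each random set, and the unit vector $e_t$ with each of the copies of $\{t\}$. It suffices to show that the sum of these $g$ vectors is at least $gx/(4\sigma)$.

If $x_t\le1/T$, the singletons alone suffice for coordinate $t$. If $x_t>1/T$, the random sets contribute a sum of independent variables in $[0,1]$, with mean $gx_t/(2\sigma)\ge25T$. By the Chernoff bound, this sum is below half of its mean with probability at most $e^{-25T/8}$.

Since $T8^Te^{-25T/8}<1$, some draw works for all $t$ and all $x\in V$. The inclusion follows by convexity. ∎

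**Proposition 9.** *For every matrix $\alpha$ and every $m\ge50T^3$, there is a deterministic $O(\sigma(\alpha)\log T)$-competitive algorithm.*

*Proof.* Let $r=4\sigma$ and $g=50T^3$. Use $B=\lfloor m/g\rfloor$ blocks of $g$ machines and the block rule; note that $m/B<2g$. In each block, machine $i$ accepts only the types in the set $S_i$ of Proposition 8.

A *row* is a pair $(i,s)$ with $s\in S_i$. Placing a task of type $t$ and size $p$ on machine $i$ adds $\alpha_{t,s}p$ to each row $(i,s)$. The cost of a block is at most the largest value of its rows.

*A fractional assignment.* Consider a prefix of the input with optimum $C$. We claim that the tasks of any one block have a fractional assignment to its machines such that:

- (a) a task is sent only to machines that accept it and on which the whole task would add at most $5rC$ to each row;
- (b) every row has value at most $5rC$.

Take a machine of an optimal allocation, with load vector $Cy$, where $y\in K$. Write $y=\frac rg\sum_iy^i$ with $y^i\in K_{S_i}$. For $y_t>0$, call $i$ *good for $t$* if $y^i_t\ge y_t/(2r)$. The other indices account for at most half of $y_t$, so the good ones satisfy $\sum y^i_t\ge gy_t/(2r)$.

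Split each task of type $t$ on this machine among the good indices, in proportion to $y^i_t$. Index $i$ receives a load vector of at most $(2rC/g)\,y^i$, so each row receives at most $2rC/g$. Moreover, a task of type $t$ has size $p\le Cy_t$. For good $i$ and $s\in S_i$, this gives $\alpha_{t,s}p\le2rC\alpha_{t,s}y^i_t\le2rC$.

Do this for all $m$ machines. Each row then has value at most $2rCm/g$. Let $\psi_{t,\ell}$ be the resulting distribution of the load $W_{t,\ell}$ over the $g$ indices. Sizes within a scale differ by a factor of at most 2. Hence any task of type $t$ and scale $\ell$ adds at most $4rC$ to the rows of any index used by $\psi_{t,\ell}$.

Now consider one block. Distribute an amount $\min\{W'_{t,\ell},W_{t,\ell}/B\}$ of its load according to $\psi_{t,\ell}$. Put the rest on a machine with $S_i=\{t\}$, and split all tasks of this type and scale in the same proportions. Then (a) holds. By (3), each row has value at most $2rCm/(gB)+4C\le5rC$, which proves (b).

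*The algorithm.* Let $C^*$ be the smallest power of two that is at least the optimum of the tasks seen so far, including the current one. Let $\Lambda=5rC^*$. An *epoch* is a maximal period in which $C^*$ is constant.

Within a block, let $L_d$ be the value added to row $d$ during the current epoch, and let $\Psi=\sum_d(3/2)^{L_d/\Lambda}$. Consider the machines that accept the new task and on which it adds at most $\Lambda$ to each row. Among these, choose one that minimizes the increase of $\Psi$.

Apply the claim to the prefix that ends with the epoch, and let $\bar L_d$ and $\bar\Psi$ be the final values. At each step, the increase of $\Psi$ is at most the average increase under the fractional assignment of the task. Adding $v\le\Lambda$ to row $d$ increases $\Psi$ by at most $(3/2)^{\bar L_d/\Lambda}\,v/(2\Lambda)$. By (b), the total increase is at most $\bar\Psi/2$.

Initially $\Psi\le gT$, so $\bar\Psi\le2gT$. Therefore $\bar L_d\le\Lambda\log_{3/2}(100T^4)$. The values of $C^*$ over all epochs sum to less than $4\,OPT$. The competitive ratio is thus at most $80\sigma\log_{3/2}(100T^4)$. ∎

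## 5 Equal Coefficients

Suppose that every two distinct types have the same coefficient $a\ge1$. For two types and divisible loads, [10] shows that an offline optimum shares at most one machine as soon as $a>1$. Online, the tipping point is elsewhere.

**Proposition 10.** *For these coefficients, divisible loads, and $m$ a multiple of $T$, the optimal competitive ratio lies between $(1-1/m)\min\{a,T\}$ and $\min\{a,T\}$.*

*Proof.* The lower bound follows from Propositions 1 and 2 with $A=a$, $b=1$ and $k=T$.

Since $a\ge1$, we have $OPT\ge\sum_tW_t/m$. Spreading each task evenly over all machines therefore has ratio at most $a$. Spreading each type over its own $m/T$ machines has ratio at most $T$. ∎

Thus, up to the factor $1-1/m$, it is optimal to share every machine when $a\le T$, and to share none when $a\ge T$.

## 6 Related Work

The side-effects model was introduced in [9] with a min-sum objective. The egalitarian objective is studied offline in [10] and in its journal version [11]. We know of no earlier competitive analysis of this model.

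*Vector scheduling.* For $d$-dimensional tasks on identical machines, the optimal competitive ratio is $\Theta(\log d/\log\log d)$ [6]; see also [8]. In that problem every coordinate counts on every machine. In MSE a coordinate counts only where its type is present, and this is what makes the ratio polynomial. The potential and the doubling in Proposition 9 are those of Aspnes et al. [1]. The rounding in Proposition 7 is an online use of Raghavan's pessimistic estimators [12].

*Online coloring and departures.* The closest earlier lower bound we know is due to Bartal, Fiat and Leonardi [3]. They prove a polynomial lower bound, with exponent below $1/2$, for coloring online an induced subgraph of a known graph. They minimize the number of colors under strict conflicts. Here the number of machines is fixed, and conflicts have a finite cost. Adversaries that make selected tasks depart, as in Proposition 4, go back to Azar, Broder and Karlin [2].

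*Universal solutions.* Selecting a few large sets in advance, so that every set meets the remainder in few elements, is a known way to obtain square-root bounds. It appears in universal set cover [7], and PatternGreedy adapts it to weighted patterns. The dual estimate in Proposition 6 is the standard inequality between a norm and its dual, here for an anti-blocking pair [4].

## 7 Conclusion

We determined the worst-case competitive ratio of MSE up to a constant factor, for all numbers of types and machines and every bound $A\ge1$ on the coefficients. For bounded coefficients, $T\to\infty$ and $m/T\to\infty$, it is asymptotically $\sqrt{AT}$. For any single matrix and $m\ge50T^3$, the need to commit to supports accounts for the whole ratio, up to a logarithmic factor.

Our algorithms show that the lower bounds are tight, but they are not efficient for large $T$. Their preprocessing is exponential in $T$, and the algorithm of Proposition 9 also computes offline optima. Without departures, the $\sqrt{AT}$ lower bound uses exponentially growing loads. We leave open the ratio when $OPT$ is known in advance, and whether the factor $\log T$ in Proposition 9 is necessary.
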